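\documentclass[11pt]{article}
\usepackage[a4paper,total={6.2in,8.8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\Sg}{\mathbb S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
\newcommand{\sz}{\mathsf z}
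\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\var}{\operatorname{v}}

\title{\bf Sharp Rates for the Deep Signature FBSDE Algorithm\\ with a Signature Output Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Luo and Zhang bounded the mean square error of their deep signature algorithm for smooth forward-backward stochastic differential equations (FBSDEs) by $C\delta$, where $\delta$ is the length of a segment. We let the recurrent network return, once per segment, the coefficients of the Brownian iterated integrals up to order $m$, so that $m=1$ is their algorithm. For Markovian equations with merely Lipschitz, possibly degenerate coefficients, we prove that the worst-case error of the best network has exact order $\delta/m$, with constants independent of $\delta$ and $m$, once the simulation grid is fine enough. Under the smoothness used in the original proof the exact order is $\delta^m$. When all four coefficients are Lipschitz functionals of the path, we obtain $\delta\log(2m)/m$. Near-minimizers of the loss attain these rates. The main tools are a Jackson inequality for the Brownian signature, proved through a random change of time, and a regularity estimate for fully path-dependent FBSDEs.
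\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
The deep BSDE method \cite{EHJ} calls a neural network at every time step. The algorithm of Feng, Luo and Zhang \cite{FLZ} works on two scales instead. Paths are simulated with a small step $h$, and a recurrent neural network (RNN) reads their signatures over segments of length $\delta\gg h$. The main result \cite[Theorem 2.5]{FLZ} states that, for smooth Markovian data, some network has mean square error at most $C\delta$.

That bound is the one satisfied by the Euler scheme on the coarse grid, and it does not improve with the order of the signature. Its hypotheses also exclude call and lookback payoffs. Since the algorithm is meant to run with few segments, one would like to know how much accuracy signatures of order $m$ can provide at a given $\delta$, particularly when the data are not smooth.

\paragraph{Our work.}
The obstruction is that $Z$ is frozen on each segment, and no choice of inputs removes it (Section \ref{ex:smooth}). We therefore approximate $Z$ by a linear functional of the running Brownian signature, with coefficients supplied by the network. The number of network calls is unchanged. Apart from explicit terms that vanish with the simulation step, the mean square errors are as follows.
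\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Data & Bound in \cite{FLZ} & Upper bound here & Lower bound here\\ \hline
Markovian, smooth & $\delta$ & $\delta^m$ & $\delta^m$\\
Markovian, Lipschitz & none & $\delta/m$ & $\delta/m$\\
Path-dependent, Lipschitz & none & $\delta\log(2m)/m$ & $\delta/m$\\ \hline
\end{tabular}
\end{center}
The first row comes from the It\^o--Taylor formula. The other two, whose constants do not depend on $m$, are the main contribution. No Taylor expansion is available for them. We measure smoothness instead by the response of the solution to a small random change of time, and convert this into polynomial approximation of its chaos kernels. For $m=1$ our results apply to the unmodified algorithm. We do not know whether the factor $\log(2m)$ in the last row is necessary.

\paragraph{Related works.}
Later analyses of signature solvers include Bayraktar, Feng and Zhang \cite{BFZ}, Sun and Bao \cite{SB}, and Yin \cite{Yin}. These schemes freeze $Z$ on each segment. The bound in \cite{BFZ} has an explicit truncation term, which is added to a term $C\delta$. The paper \cite{Yin} treats optimal stopping with Lipschitz path-dependent rewards, a Markovian forward equation and a linear driver. Deep multistep schemes of high order for smooth Markovian problems appear in \cite{HJX}. The $L^2$-regularity of $Z$ is due to Zhang \cite{Z04}, who allows a path-dependent terminal value. Proposition \ref{prop:reg} strengthens it and also allows path dependence in the drift, volatility and driver. Control of the error by the loss follows the approach of \cite{BS,HL}.

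Adding higher iterated integrals on each step is a classical idea \cite{KP}. For martingale representations it underlies the discrete Clark--Ocone formulas of \cite{AAO,NYY}, which use Hermite polynomials of the increments. Wiener chaos schemes for BSDEs are studied in \cite{BL,DD}, and signature representations of certain BSDEs in \cite{BBRRT}. Rates in the signature order are known for smooth integral functionals of diffusions \cite{HSSWZ} and for expansions whose coefficients satisfy a growth condition \cite{ABPR}. The link between signatures and polynomial chaos kernels is explained in \cite{HSSWZ}. We also use the Legendre expansion of Brownian motion (see \cite{FLO}) and Derriennic's diagonalization of the Bernstein--Durrmeyer operator \cite{Der}. We know of no earlier bound for Lipschitz FBSDEs that is sharp jointly in $\delta$ and $m$.

\section{Algorithms}

\subsection{Signature and signature layers}
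Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\cF_t)$, and write $\E_t=\E[\,\cdot\,|\cF_t]$. We use the norms
\[
\|\omega\|_t=\sup_{s\le t}|\omega_s|,\qquad \|F\|^2=\E|F|^2,\qquad \|Z\|_\HH^2=\E\int|Z_t|^2dt .
\]
Let $n=k\tilde n$. The fine grid is $t_j=jh$ with $h=T/n$. The segments are $I_i=[u_i,u_{i+1})$, $0\le i<\tilde n$, where $u_i=i\delta$ and $\delta=kh$. Let $W^n$ be the linear interpolation of $W$ on the fine grid.

All signatures are time-augmented, and the letter $0$ stands for time. For a word $w$ of length $|w|$ over $\{0,\dots,d\}$, let $\Sg^w_{s,t}$ be the corresponding iterated Stratonovich integral of $(t,W_t)$ over $[s,t]$, with $\Sg^\emptyset=1$. Define $\Sg^{n,w}_{s,t}$ in the same way from $W^n$. The Stratonovich and It\^o integrals up to a given order are related by a constant invertible linear map \cite[Chapter 5]{KP}. For $w=0^{k_0}\alpha_10^{k_1}\cdots\alpha_r0^{k_r}$ with all $\alpha_p\neq0$, the It\^o integral is
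\begin{equation}\label{kernel}
\int_{s<v_1<\dots<v_r<t}\ \prod_{p=0}^r\frac{(v_{p+1}-v_p)^{k_p}}{k_p!}\,dW^{\alpha_1}_{v_1}\cdots dW^{\alpha_r}_{v_r},\qquad v_0=s,\quad v_{r+1}=t .
\end{equation}
In particular the processes $t\mapsto\Sg^w_{u_i,t}$ are linearly independent in $L^2(I_i\times\Omega)$.

\begin{defn}[Signature output layer]
Let $m\ge1$. For $\ell=(\ell^w)_{|w|<m}$ with $\ell^w\in\R^{d_2\times d}$, put $\langle\ell,\Sg\rangle=\sum_{|w|<m}\ell^w\Sg^w$. We denote by $\cV_m$ the space of processes
\[
\sum_i\one_{I_i}(t)\langle\ell_i,\Sg_{u_i,t}\rangle,\qquad \ell_i\in L^2(\cF_{u_i}).
\]
It is closed for $\|\cdot\|_\HH$, and $\Pi$ denotes the orthogonal projection onto it.
\end{defn}
Integrating such a process against $W$ produces iterated integrals of order at most $m$ on each segment. The space $\cV_1$ consists of the adapted step processes.

\subsection{Main algorithm and results}
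We consider the FBSDE
\begin{equation}\label{fbsde}
\begin{cases}
X_t=x+\int_0^tb(s,X)ds+\int_0^t\sigma(s,X)dW_s,\\[2pt]
Y_t=g(X)+\int_t^Tf(s,X,Y_s,Z_s)ds-\int_t^TZ_sdW_s,
\end{cases}
\end{equation}
with $(X,Y,Z)$ valued in $\R^{d_1}\times\R^{d_2}\times\R^{d_2\times d}$. We call the general case $(\mathsf{NM})$. In the Markovian case $(\mathsf M)$, the coefficients $b,\sigma,f$ depend on the path only through $X_s$, and $g$ only through $X_T$.

\begin{assumption}\label{ass}
For continuous paths $\omega,\omega'$,
\[
|f(t,\omega,y,z)-f(t',\omega',y',z')|\le L\big(|t-t'|^{1/2}+\|\omega_{\cdot\wedge t}-\omega'_{\cdot\wedge t'}\|_T+|y-y'|+|z-z'|\big).
\]
The functions $b,\sigma$ satisfy the same condition without $y,z$, and $|g(\omega)-g(\omega')|\le L\|\omega-\omega'\|_T$. All four are bounded by $L$ when $(\omega,y,z)=0$.
\end{assumption}
Put $\kappa=1+|x|^2$. Constants $C$ depend only on $T,L,d,d_1,d_2$. Constants $C_m$ may also depend on $m$.

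Let $X^n$ be the linearly interpolated Euler scheme,
\[
X^n_0=x,\qquad X^n_{t_{j+1}}=X^n_{t_j}+b(t_j,X^n)h+\sigma(t_j,X^n)(W_{t_{j+1}}-W_{t_j}).
\]
The input $\mathsf s_i$ is of \emph{type $(X,r)$} if it is the signature of $X^n$ over $I_i$ truncated at order $r$, as in \cite{FLZ}. It is of \emph{type $(W,r)$} if $W^n$ is used instead. Only the information in the inputs will matter, so log-signatures or additional inputs are equally admissible. The RNN is
\begin{equation}\label{rnn}
\mathsf h_0=0,\qquad \mathsf h_{i+1}=\mathcal N_1(\mathsf h_i,\mathsf s_i),\qquad \ell^\theta_i=\mathcal N_2(\mathsf h_i),
\end{equation}
where $\mathcal N_1,\mathcal N_2$ are ReLU networks. The parameter $\theta$ consists of these networks and an initial value $y_0$.

Choose an update step $\tau$ that is a multiple of $h$ and divides $\delta$, and let $\underline t=\tau\lfloor t/\tau\rfloor$. Set
\begin{equation}\label{scheme}
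Z^\theta_t=\langle\ell_i^\theta,\Sg^n_{u_i,\underline t}\rangle\quad(t\in I_i),\qquad
Y^\theta_t=y_0-\int_0^tf(\underline s,X^n,Y^\theta_{\underline s},Z^\theta_s)ds+\int_0^tZ_s^\theta dW_s .
\end{equation}
At multiples of $\tau$ this is an explicit recursion in the simulated increments. For $m=1$ and $\tau=\delta$ it is the scheme of \cite{FLZ}. The loss and the error are
\[
\cL(\theta)=\|Y^\theta_T-g(X^n)\|^2,\qquad \cE(\theta)=\E\sup_{t\le T}|Y_t-Y_t^\theta|^2+\|Z-Z^\theta\|^2_\HH .
\]

\begin{algorithm}[ht]
\caption{Deep signature FBSDE algorithm with an output layer of order $m$.}
\begin{algorithmic}[1]
\State Simulate $W^n$ and $X^n$. Store the inputs $\mathsf s_i$ and the running signatures $\Sg^n_{u_i,\underline t}$ of order $m-1$.
\Repeat
\State On a batch of paths, compute $\ell_0^\theta,\dots,\ell^\theta_{\tilde n-1}$ from \eqref{rnn}.
\State Compute $Y_T^\theta$ from \eqref{scheme} and take a gradient step for the empirical loss.
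\Until{the loss is below the tolerance.}
\end{algorithmic}
\end{algorithm}

The central estimate concerns $Z$.

\begin{lem}\label{lem:Z}
Under Assumption \ref{ass}, for all $m\ge1$ and $\tilde n\ge1$,
\[
\|Z-\Pi Z\|_\HH^2\le C\kappa\,\frac\delta m\quad\text{for }(\mathsf M),\qquad
\|Z-\Pi Z\|_\HH^2\le C\kappa\,\frac{\delta\log(2m)}m\quad\text{for }(\mathsf{NM}).
\]
\end{lem}

\begin{thm}[Markovian case]\label{thm:M}
Let Assumption \ref{ass} hold for $(\mathsf M)$, and use inputs of type $(X,r)$ with any $r\ge1$.
\begin{enumerate}
\item[(i)] For every $m\ge1$ there is $\theta$ such that
\[
\cE(\theta)\le C\kappa\,\frac{\delta}{m}+C_m\kappa\tau .
\]
\item[(ii)] Suppose also that $Z_t=v(t,X_t)$, where $b,\sigma,v$ are smooth and all their derivatives have polynomial growth. Then there is $\theta$ with $\cE(\theta)\le K(\delta^m+\tau)$, where $K$ depends only on $m$ and the equation.
\item[(iii)] Both rates are optimal, whatever the inputs. For all $m,\delta$ there are scalar data with $L=1$ and $x=0$ such that $\cE(\theta)\ge\delta/(12m)$ for all $\theta,h,\tau$. There is also a fixed equation as in (ii) for which always $\cE(\theta)\ge Te^{-T}\delta^m/(2(m+1)!)$.
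\end{enumerate}
\end{thm}

\begin{thm}[Non-Markovian case]\label{thm:NM}
Let Assumption \ref{ass} hold, and use inputs of type $(W,m)$. There is $\theta$ such that
\[
\cE(\theta)\le C\kappa\Big(\frac{\delta\log(2m)}m+h\log(2n)\Big)+C_m\kappa\tau .
\]
For $m=1$ the same holds with inputs of type $(X,k)$. The order of the term $h\log(2n)$ cannot be improved over this class of data.
\end{thm}

The bounds pass to trained networks through the following estimate. Put $\mathsf e=\kappa\tau$ for $(\mathsf M)$ and $\mathsf e=\kappa(\tau+h\log(2n))$ for $(\mathsf{NM})$.

\begin{prop}\label{prop:loss}
Under Assumption \ref{ass}, $\cL(\theta)\le C(\cE(\theta)+\mathsf e)$ for every $\theta$. If $\tau\le1/C$, then also $\cE(\theta)\le C(\cL(\theta)+\mathsf e)$. In that case every $\theta$ with $\cL(\theta)\le\inf\cL+\varepsilon$ satisfies the upper bounds of Theorems \ref{thm:M} and \ref{thm:NM}, with larger constants and an additional term $C\varepsilon$.
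\end{prop}

\begin{rem}
The error considered in \cite{FLZ} satisfies
\[
\max_i\E\sup_{t\in I_i}|Y_t-Y^\theta_{u_i}|^2\le2\cE(\theta)+C\kappa\delta
\]
by \eqref{YZ} below. Thus Theorem \ref{thm:M}(i) with $m=1$ and $\tau=\delta$ gives the bound of \cite[Theorem 2.5]{FLZ} with no differentiability and with first-order inputs. The left side is at least $\delta/4$ when $Y=W$, which is why $\cE$ uses the interpolation \eqref{scheme}. The extra hypothesis in (ii) follows from the smoothness assumed in the proof of \cite[Lemma 2.4]{FLZ}. Under it, mean square accuracy $\varepsilon^2$ takes $O(\varepsilon^{-2/m})$ network calls per path instead of $O(\varepsilon^{-2})$. The recursion for $Y^\theta$ still takes $T/\tau$ steps, and the output dimension grows exponentially in $m$.
\end{rem}

\section{Examples}
Three explicit examples prove the lower bounds. In each, $d=d_1=d_2=1$ and $X=W$. The coefficients $\ell_i^\theta$ may be arbitrary elements of $L^2(\cF_{u_i})$.

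Let $u<t$, $\Lambda=\lambda^2(t-u)$, and let $\mathrm{He}_r$ be the Hermite polynomials. Then
\begin{equation}\label{sine}
\sin\Big(\lambda W_t+\frac\pi4\Big)=e^{-\Lambda/2}\sum_{r\ge0}\frac{\Lambda^{r/2}}{r!}\sin\Big(\lambda W_u+\frac\pi4+\frac{r\pi}2\Big)\mathrm{He}_r\Big(\frac{W_t-W_u}{\sqrt{t-u}}\Big).
\end{equation}
By the symmetry of $W_u$, the $r$th term has mean square $\frac12e^{-\Lambda}\Lambda^r/r!$. Given $\cF_u$, it is orthogonal to all polynomials of degree less than $r$ in the increments of $W$ after $u$. The same holds with cosine in place of sine.

\subsection{A Lipschitz example}
Take $f=0$ and $g(x)=\lambda^{-1}(\sin(\lambda x+\pi/4)-\sin(\pi/4))$ with $\lambda^2=4m/\delta$. Given $\cF_{T-\delta}$, the variable $Y^\theta_T$ is a polynomial of degree at most $m$ in the remaining increments. Let $N$ be Poisson with mean $4m$. Then $\mathbb P(N\le m)\le2^m\E2^{-N}=(2e^{-2})^m<1/3$, and \eqref{sine} gives
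\[
\|Y_T-Y_T^\theta\|^2\ge\frac{\mathbb P(N>m)}{2\lambda^2}\ge\frac{\delta}{12m}.
\]

\subsection{A smooth example}\label{ex:smooth}
Take $f=0$ and $g(x)=\sin(x+\pi/4)$, so that $Z_t=e^{-(T-t)/2}\cos(W_t+\pi/4)$. For $t\in I_i$ and given $\cF_{u_i}$, the variable $Z^\theta_t$ has degree at most $m-1$. The term $r=m$ of the cosine expansion yields
\[
\|Z-Z^\theta\|_\HH^2\ge\sum_i\int_{I_i}\frac{e^{-(T-u_i)}(t-u_i)^m}{2\,m!}dt\ge\frac{Te^{-T}\delta^m}{2(m+1)!}.
\]
This completes the proof of Theorem \ref{thm:M}(iii). For $m=1$ it shows that the original algorithm cannot have a better rate than $\delta$.

\subsection{A path-dependent example}\label{ex:path}
Let $n\ge2$, $g=0$ and
\[
f(t,\omega)=\tfrac12\max_{j<n}\big|\omega_{(t_j+h/2)\wedge t}-\tfrac12(\omega_{t_j\wedge t}+\omega_{t_{j+1}\wedge t})\big| .
\]
Assumption \ref{ass} holds with $L=1$. For $t\ge T/2$, the maximum in $f(t,W)$ includes the moduli of $\lfloor n/2\rfloor$ independent $N(0,h/4)$ variables. Hence $Y_0\ge cT\sqrt{h\log(2n)}$ for an absolute constant $c>0$. On the other hand $f(t_j,W^n)=0$, so $Y^\theta$ is a martingale. Since $Y_T=0$,
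\[
Y_0=(Y_0-Y_0^\theta)+\E[Y_T^\theta-Y_T]\le2\sqrt{\cE(\theta)} .
\]
Therefore $\cE(\theta)\ge c^2T^2h\log(2n)/4$ for all $m$ and $\theta$.

\section{Convergence analysis}
We use the standard moment and stability estimates for Lipschitz SDEs and BSDEs \cite{Zbook}, and the basic rules for the Malliavin derivative $D$ \cite{Nua}. Sections \ref{sec:jackson}--\ref{sec:net} contain the tools, and the two theorems are proved in Sections \ref{sec:M} and \ref{sec:NM}.

\subsection{Jackson inequalities for the Brownian signature}\label{sec:jackson}
Let $B$ be a $d$-dimensional Brownian motion on $[0,1]$. Let $F$ be a Malliavin differentiable functional of $B$ with values in a separable Hilbert space. It has an orthogonal expansion
\[
F=\sum_{r\ge0}\ \sum_{\alpha\in\{1,\dots,d\}^r}\int_{\Sigma_r}F_{r,\alpha}(v)\,dB^{\alpha_1}_{v_1}\cdots dB^{\alpha_r}_{v_r},\qquad\Sigma_r=\{0<v_1<\dots<v_r<1\}.
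\]
Let $\cP_m$ consist of the functionals whose kernels are polynomials of degree at most $m-r$ for $r\le m$, and vanish for $r>m$. Expanding these polynomials in the gaps $v_1,v_2-v_1,\dots,v_r-v_{r-1}$ and using \eqref{kernel}, we see that
\begin{equation}\label{centred}
\text{every centred element of $\cP_m$ has the form }\int_0^1\sum_{|w|<m}\ell^w\,\Sg^w_{0,t}(B)\,dB_t .
\end{equation}

Given an orthonormal family $(e_j)$ in $L^2[0,1]$, let $H_\nu$, $\nu=(\nu_{ja})$, be the normalized products of Hermite polynomials in the variables $\int e_jdB^a$. Put $n_j=\sum_a\nu_{ja}$ and $|\nu|=\sum_jn_j$. If $F=\sum c_\nu H_\nu$, then
\begin{equation}\label{number}
\Big\|\int_0^1e_j(s)D_sF\,ds\Big\|^2=\sum_\nu n_j|c_\nu|^2 .
\end{equation}
This implies the Gaussian Poincar\'e inequality: if $P_E$ is the projection onto a closed subspace $E\subset L^2[0,1]$, acting on the time variable, then
\begin{equation}\label{poincare}
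\big\|F-\E[F\,|\,\textstyle\int\phi\,dB,\ \phi\in E]\big\|\le\|(I-P_E)DF\|_\HH .
\end{equation}

For a function $\phi$ with values in a Hilbert space, let $\var(\phi)=\sup\sum_j\|\phi_{s_{j+1}}-\phi_{s_j}\|^2$, the supremum being over partitions. For a given version of $DF$ put
\[
[F]^2=\sup_s\|D_sF\|^2+\var(DF).
\]
Let $P_J$ be the projection onto step functions on $J$ equal cells, and $P^{\rm pol}_J$ the projection onto polynomials of degree less than $J$. For $J\ge1$,
\begin{equation}\label{onedim}
\int_0^1\|(\phi-P_J\phi)_s\|^2ds\le\frac{\var(\phi)}J,\qquad\int_0^1\|(\phi-P_J^{\rm pol}\phi)_s\|^2ds\le\frac{3\var(\phi)}J .
\end{equation}
The first bound follows by summing squared oscillations over the cells. For the second, the linear interpolant $\bar\phi$ on these cells satisfies $\int\|\phi-\bar\phi\|^2\le\var(\phi)/J$ and $\int\|\bar\phi'\|^2\le J\var(\phi)$. The Legendre operator $-\partial_ss(1-s)\partial_s$ has eigenvalues $j(j+1)$, so $\int\|\bar\phi-P_J^{\rm pol}\bar\phi\|^2\le\var(\phi)/(4J)$. The triangle inequality gives the claim.

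\begin{lem}\label{lem:log}
For $m\ge1$, $\dist(F,\cP_m)^2\le C[F]^2\log(2m)/m$.
\end{lem}
\begin{proof}
Let $(e_j)_{j\ge0}$ be the Legendre basis. Then $H_\nu$ lies in the chaos of order $|\nu|$ and has polynomial kernels of degree at most $\sum_jjn_j$. So $H_\nu\in\cP_m$ whenever $\sum_j(j+1)n_j\le m$. For every other $\nu$ we have $\sum_jn_j\min(m,j+1)\ge m$. By \eqref{number}, with $P_0^{\rm pol}=0$,
\[
\dist(F,\cP_m)^2\le\frac1m\sum_j\min(m,j+1)\Big\|\int_0^1e_j(s)D_sF\,ds\Big\|^2=\frac1m\sum_{J=0}^{m-1}\|(I-P_J^{\rm pol})DF\|_\HH^2 .
\]
Now apply \eqref{onedim}.
\end{proof}

To remove the logarithm we introduce a random change of time. Let $q\ge2$ be a power of two. Draw $N=q^2-1$ independent uniform points in $[0,1]$, independently of $B$. Expectation over these points is written $\bE$, and the norm $\|\cdot\|$ is always taken with the points fixed. Let $\xi_j$ be the $(jq)$th smallest point, with $\xi_0=0$ and $\xi_q=1$, and put $\Delta_j=\xi_j-\xi_{j-1}$. The vector $\Delta$ has the Dirichlet law with parameters $(q,\dots,q)$, so
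\begin{equation}\label{cov}
\bE\Delta_j=1/q,\qquad \operatorname{Cov}(\Delta)\le q^{-3}I .
\end{equation}
Let $\vartheta$ be the piecewise linear map with $\vartheta(\xi_j)=j/q$, and let $a_t$ be its derivative. For fixed points, the formula
\[
B'_{\vartheta(t)}=\int_0^t\sqrt{a_s}\,dB_s
\]
defines a Brownian motion $B'$. We write $F'=F(B')$.

\begin{lem}\label{lem:jackson}
$\dist(F,\cP_{2q})^2\le C\big([F]^2/q+\bE\|F-F'\|^2\big)$.
\end{lem}
\begin{proof}
Let $e_1,\dots,e_q$ be the normalized indicators of the $q$ equal cells. Let $\bar F=\sum c_\nu H_\nu$ be the conditional expectation of $F$ given the increments of $B$ on these cells. By \eqref{number}--\eqref{onedim},
\begin{equation}\label{barF}
\|F'-\bar F'\|^2=\|F-\bar F\|^2\le[F]^2/q,\qquad\sum_\nu|\nu||c_\nu|^2\le[F]^2 .
\end{equation}

\emph{Step 1: multiple occupation of cells.} We claim that
\begin{equation}\label{pairs}
\sum_\nu|c_\nu|^2\Big(q\sum_jn_j(n_j-1)\Big)^{1/2}\le C[F]^2 .
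\end{equation}
Let $\mathcal K$ be the space of $\R^d$-valued step functions on the cells. On $\mathcal K$ consider the Haar projections $Q_0=P_1$ and $Q_l=P_{2^l}-P_{2^{l-1}}$, $1\le l\le\log_2q$, and the operator $A=\sum_l2^{3l/4}Q_l$. Let $V$ act on $\mathcal K\otimes\mathcal K$ as multiplication by the indicator that both variables lie in the same cell. Then $q\langle\phi,V\phi\rangle=\int_0^1|\phi(s,s)|^2ds$.

In one of its variables, $\phi_{ll'}=(Q_l\otimes Q_{l'})\phi$ is constant on dyadic intervals of length $2^{-\min(l,l')}$. Hence $\int|\phi_{ll'}(s,s)|^2ds\le2^{\min(l,l')}|\phi_{ll'}|_{L^2}^2$. By the triangle and Cauchy--Schwarz inequalities,
\[
q\langle\phi,V\phi\rangle\le\Big(\sum_{l,l'}2^{(l+l')/4}|\phi_{ll'}|_{L^2}\Big)^2\le C\langle\phi,(A\otimes A)\phi\rangle .
\]
On $\mathcal K^{\otimes r}$, sum this inequality over ordered pairs of distinct factors. With subscripts indicating the factors, we get $q\sum_{p\ne p'}V_{pp'}\le C(\sum_pA_p)^2$. The square root is operator monotone, so
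\[
\Big(q\sum_{p\ne p'}V_{pp'}\Big)^{1/2}\le C\sum_pA_p .
\]
Identify the $r$th chaos isometrically with the symmetric tensors. Then $\sum_{p\neq p'}V_{pp'}$ multiplies $H_\nu$ by $\sum_jn_j(n_j-1)$. Evaluating the last inequality on each chaos of $\bar F$ and summing, we bound the left side of \eqref{pairs} by $C\sum_l2^{3l/4}\|Q_lD\bar F\|_\HH^2$. Since $D\bar F$ is a conditional expectation of $P_qDF$, \eqref{onedim} gives $\|Q_lD\bar F\|^2_\HH\le2^{1-l}[F]^2$. This proves \eqref{pairs}.

\emph{Step 2: removing the dependence on the cell lengths.} Put
\[
\pi_\nu=\prod_j\Delta_j^{n_j/2},\qquad\gamma_\nu=\frac{\bE\pi_\nu}{\bE\pi_\nu^2},\qquad\Psi=\sum_{|\nu|\le q}c_\nu\gamma_\nu\pi_\nu H_\nu' .
\]
The formula for Dirichlet moments gives
\[
1-\bE(1-\gamma_\nu\pi_\nu)^2=\frac{(\bE\pi_\nu)^2}{\bE\pi_\nu^2}
=\frac{\Gamma(q^2)\Gamma(q^2+|\nu|)}{\Gamma(q^2+|\nu|/2)^2}\prod_j\frac{\Gamma(q+n_j/2)^2}{\Gamma(q)\Gamma(q+n_j)} .
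\]
The first fraction on the right is at least $1$ by log-convexity. The product is at least $\exp(-\sum_jn_j^2/(2q))$, because $(\log\Gamma)''\le2/q$ on $[q,\infty)$. Also, $|\nu|>q$ implies $\sum_jn_j^2>q$. For fixed points the $H'_\nu$ are orthonormal, and therefore
\begin{equation}\label{Psi}
\begin{aligned}
\bE\|\bar F'-\Psi\|^2&\le\sum_\nu|c_\nu|^2\min\Big(1,\frac1q\sum_jn_j^2\Big)\\
&\le\frac1q\sum_\nu|c_\nu|^2\Big(|\nu|+\Big(q\sum_jn_j(n_j-1)\Big)^{1/2}\Big)\le\frac{C[F]^2}q .
\end{aligned}
\end{equation}
Here we used $\min(1,y+z)\le y+\sqrt z$, followed by \eqref{barF} and \eqref{pairs}.

\emph{Step 3: passage to polynomials.} For $r\ge1$ and $v\in\Sigma_r$, let $K=(K_0,\dots,K_r)$ count the sample points in the $r+1$ gaps determined by $v$. Let $|\nu|=r$. The kernel of $\pi_\nu H'_\nu$ at $(v,\alpha)$ equals $\sqrt{\nu!}$ if, for all $j$ and $a$, exactly $\nu_{ja}$ indices $p$ have $v_p\in(\xi_{j-1},\xi_j)$ and $\alpha_p=a$. Otherwise it is zero. The number of sample points below $v_p$ determines the interval $(\xi_{j-1},\xi_j)$ that contains it. Thus each kernel of $\Psi$ is a deterministic function of $K$.

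Give $v$ the uniform law on $\Sigma_r$. Given $v$, the vector $K$ is multinomial, and $\mathcal D\phi=\E[\E[\phi(v)|K]\,|\,v]$ is the Bernstein--Durrmeyer operator of degree $N$ on the $r$-simplex. By \cite{Der}, it acts on the polynomials of degree $j$ that are orthogonal to all lower degrees as multiplication by
\[
\lambda_j=\prod_{i=0}^{j-1}\frac{N-i}{N+r+1+i}\quad(j\le N),\qquad\lambda_j=0\quad(j>N).
\]
For $j\ge q$ we have $\lambda_j\le\prod_{i=1}^q(1-i/q^2)\le e^{-1/2}<2/3$. Consequently, for any function $\chi$ of $K$,
\[
\E|\phi(v)-\chi(K)|^2\ge\langle\phi,(I-\mathcal D)\phi\rangle\ge\tfrac13\dist(\phi,\text{polynomials of degree}<q)^2 .
\]
Apply this to the kernels of $F$ and $\Psi$ of orders $1\le r\le q$. The chaos of order $0$ belongs to $\cP_{2q}$, and $\Psi$ has no component of order above $q$. Summing gives
\[
\dist(F,\cP_{2q})^2\le3\,\bE\|F-\Psi\|^2 .
\]
Write $F-\Psi=(F-F')+(F'-\bar F')+(\bar F'-\Psi)$ and use \eqref{barF} and \eqref{Psi}.
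\end{proof}

The change of time moves the endpoint $B_1$. A small rotation restores it.

\begin{lem}\label{lem:rot}
For fixed sample points there is a Brownian motion $B''$ with $B_1''=B_1$ such that, for every $F$ and with $F''=F(B'')$,
\[
\bE\|F'-F''\|^2\le\frac Cq\sup_s\|D_sF\|^2 .
\]
\end{lem}
\begin{proof}
Let $e$ equal $\sqrt{q\Delta_j}$ on the $j$th equal cell. Then $\int e^2=1$ and $\int e\,dB'=B_1$. Put $c=\int e$ and $v=e-c$. Let $U$ be the rotation of $\operatorname{span}\{1,e\}$ that takes $1$ to $e$, extended by the identity. If $P$ projects onto this span, then
\[
(I-U)\phi=(1-c)P\phi-\langle1,\phi\rangle v+\langle v,\phi\rangle1 .
\]
Define $B''$ by $\int\phi\,dB''=\int U\phi\,dB'$, so that $B''_1=B_1$.

Let $F_r$ be the symmetric tensor that represents the $r$th chaos of $F$ isometrically. The operators $U_\lambda=(1-\lambda)I+\lambda U$, $0\le\lambda\le1$, are contractions. Differentiating $U_\lambda^{\otimes r}$, as in the usual Gaussian interpolation, gives
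\begin{align*}
\|F'-F''\|^2&=2\sum_r\langle F_r,(I-U^{\otimes r})F_r\rangle
=2\int_0^1\sum_{r\ge1}r\big\langle F_r,\big((I-U)\otimes U_\lambda^{\otimes(r-1)}\big)F_r\big\rangle d\lambda\\
&\le2(1-c)S^2+4S\Big\|\int_0^1v_sD_sF\,ds\Big\|,\qquad S=\sup_s\|D_sF\| .
\end{align*}
We have $2(1-c)=\int(e-1)^2\le\int(e^2-1)^2=q\sum_j(\Delta_j-1/q)^2$, whose mean is at most $1/q$ by \eqref{cov}. Let $\phi_j$ be the average of $DF$ on the $j$th cell. Since $v=\frac12(e^2-1)-\frac12(e-1)^2+(1-c)$,
\[
\Big\|\int_0^1v_sD_sF\,ds\Big\|\le\frac12\Big\|\sum_j(\Delta_j-1/q)\phi_j\Big\|+2(1-c)S .
\]
By \eqref{cov}, the norm on the right has mean square at most $S^2/q^2$. The lemma follows.
\end{proof}

\subsection{Regularity of the solution}\label{sec:reg}
We first regularize the data. Let $\mathsf L_J$ denote linear interpolation at the points $s_j=jT/J$. In each coefficient replace the path $\omega$ by $\mathsf L_J(\omega_{\cdot\wedge t})$, with $t=T$ for $g$. The result is a function of $t$ and of the finitely many variables $(\omega_{s_j\wedge t})_j,y,z$. Mollify it in these variables with radius $1/J$. In case $(\mathsf M)$ we only mollify in $(x,y,z)$, which preserves the Markovian structure and the time regularity. We call the resulting data \emph{regular}.

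Regular data have the original spatial Lipschitz constants and uniform linear growth, and they converge pointwise as $J\to\infty$. By stability the corresponding integrands converge to $Z$ in $\|\cdot\|_\HH$. Hence a bound on the distance from $Z$ to a fixed subspace need only be proved for regular data, uniformly in $J$.

Write $\sigma_s=\sigma(s,X)$. For regular data,
\begin{equation}\label{sigma}
\|\sigma_s-\sigma_r\|^2\le C\kappa(s-r),\qquad r<s .
\end{equation}
Indeed, if $s_j\le r<s_{j+1}$, Assumption \ref{ass} bounds $|\sigma_s-\sigma_r|/L$ by
\[
\sqrt{s-r}+\|X_{\cdot\wedge s}-X_{\cdot\wedge r}\|_T+\min\{1,(s-r)J/T\}\big(|X_r-X_{s_j}|+2/J\big),
\]
and $\|X_r-X_{s_j}\|^2\le C\kappa/J$.

Let
\[
M=\int_0^TZ_tdW_t,\qquad R_i=\int_{I_i}(Z_t-Z_{u_i})dW_t ,
\]
with the version of $Z$ chosen in the next proof. We regard $R_i$ as a functional of the Brownian motion $B_t=\delta^{-1/2}(W_{u_i+\delta t}-W_{u_i})$, with values in the Hilbert space $L^2(\cF_{u_i};\R^{d_2})$. The quantity $[R_i]$ refers to this $B$. The derivative with respect to $B$ at time $t$ is $\sqrt\delta D_{u_i+\delta t}$.

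\begin{prop}\label{prop:reg}
For regular data,
\[
\sup_t\|Z_t\|^2\le C\kappa,\qquad\var(DM)\le C\kappa,\qquad\sum_i[R_i]^2\le C\kappa\delta .
\]
\end{prop}
\begin{proof}
Let $b'_t,\sigma_t',f_t',g'$ be the derivatives in the path variable along the solution. They are finite combinations of point evaluations. Because the data are Lipschitz in the supremum norm, there are random measures $\mu_t$ on $[0,t]$ and $\mu$ on $[0,T]$, of mass at most $C$, such that for all bounded paths $\omega$
\[
|b_t'(\omega)|+|\sigma'_t(\omega)|+|f'_t(\omega)|\le\int|\omega|\,d\mu_t,\qquad|g'(\omega)|\le\int|\omega|\,d\mu .
\]
For an adapted step process $\zeta$ with values in $\R^{d_1}$, consider on $[0,T]$ the linear system
\begin{equation}\label{linear}
\begin{aligned}
\cX_t&=\zeta_t+\int_0^tb'_s(\cX)ds+\int_0^t\sigma'_s(\cX)dW_s,\\
\cY_t&=g'(\cX)+\int_t^T\big(f'_s(\cX)+f_y\cY_s+f_z\cZ_s\big)ds-\int_t^T\cZ_sdW_s .
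\end{aligned}
\end{equation}
It satisfies $\E\|\cX\|_T^2+\E\|\cY\|_T^2+\|\cZ\|_\HH^2\le C\E\|\zeta\|_T^2$. If $\zeta=\one_{[s,T]}v$ with $v\in L^2(\cF_s)$, linearity and the conditional form of this estimate give $\cY_s=p_sv$, where $p_s$ is an $\cF_s$-measurable matrix with $|p_s|\le C$.

Regular data form a finite-dimensional system in the state $(X_{s_j\wedge t})_j$, with bounded smooth spatial derivatives. The differentiation theorem for BSDEs \cite[Section 5]{EPQ} therefore applies. It says that $(D^a_sX,D^a_sY,D^a_sZ)$ is the restriction to $[s,T]$ of the solution of \eqref{linear} with $\zeta=\one_{[s,T]}\sigma_s^a$, where $\sigma^a$ is the $a$th column, and that $Z_s=D_sY_s$ almost everywhere. We use these versions for every $s$. Since $M=g(X)-Y_0+\int_0^Tf\,dt$,
\begin{equation}\label{DM}
D_sM=g'(D_sX)+\int_s^T\big(f'_t(D_sX)+f_yD_sY_t+f_zD_sZ_t\big)dt,\qquad Z_s=\E_sD_sM=p_s\sigma_s .
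\end{equation}
This proves the first assertion.

\emph{Step 1: variation of $DM$.} Define a deterministic measure of mass at most $C\kappa$ by
\[
\varpi(A)=\kappa|A|+\E\Big[(1+\|X\|_T^2)\Big(\mu(A)+\int_0^T\mu_t(A)dt\Big)\Big].
\]
For $r<s$ take $\zeta=\one_{[r,T]}\sigma_r^a-\one_{[s,T]}\sigma^a_s$, so that $|\zeta|\le|\sigma_r|\one_{[r,s)}+|\sigma_r-\sigma_s|$. By \eqref{sigma},
\[
\E\Big(\int|\zeta|d\mu\Big)^2+\E\int_0^T\Big(\int|\zeta|d\mu_t\Big)^2dt\le C\varpi([r,s)).
\]
Gronwall's lemma gives the same bound for $\E\|\cX-\zeta\|_T^2$. It then holds for $\|g'(\cX)\|^2+\|f'(\cX)\|_\HH^2$, and hence for $\|\cY\|_\HH^2+\|\cZ\|^2_\HH$. This controls all of $D_rM-D_sM$ in \eqref{DM} except the integral over $[r,s]$, whose mean square is at most $C\kappa(s-r)$ by Cauchy--Schwarz. Thus
\begin{equation}\label{varDM}
\|D_rM-D_sM\|^2\le C\varpi([r,s)),
\end{equation}
which proves the second assertion.

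\emph{Step 2: increments of $Z$.} Let $G$ solve the matrix equation $dG=G(f_ydt+\sum_af_{z^a}dW^a)$ with $G_0=I$. The suprema of $G$ and $G^{-1}$ have moments of all orders. For $\zeta=\one_{[s,T]}v$ the process $G\cY$ is a martingale on $[0,s]$, so $\cY_0=\E[G_sp_sv]$.

Write $G_i,p_i$ for the values at $u_i$. Take $\zeta=\sum_iv_i\one_{I_i}$ with $v_i\in L^2(\cF_{u_i})$. Then $\cY_0=-\sum_i\E[(G_{i+1}p_{i+1}-G_ip_i)v_i]$. Applying the bound on $\cY_0$ row by row, we obtain, for $\cF_{u_i}$-measurable matrices $K_i$,
\begin{equation}\label{dual}
\Big|\sum_i\E\langle K_i,G_{i+1}p_{i+1}-G_ip_i\rangle\Big|\le C\big\|\max_i|K_i|\big\| .
\end{equation}
Put $w_i=1+\|X\|^2_{u_i}$, $\Delta p_i=p_{i+1}-p_i$ and $Q=\sum_i\E[w_i|\Delta p_i|^2]<\infty$. Choose $K_i=w_i(G_i^{-1})^{\top}p_i$. The right side of \eqref{dual} is then at most $C\kappa$, and the $i$th summand on the left is
\[
\E\big[w_i\langle p_i,\Delta p_i+\Theta_ip_i+\Theta_i\Delta p_i\rangle\big],\qquad\Theta_i=G_i^{-1}G_{i+1}-I .
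\]
Since $|\E_{u_i}\Theta_i|+\E_{u_i}|\Theta_i|^2\le C\delta$, it follows that $|\sum_i\E[w_i\langle p_i,\Delta p_i\rangle]|\le C\kappa+C\sqrt{\kappa Q}$. Moreover
\[
Q=\sum_i\E\big[w_i(|p_{i+1}|^2-|p_i|^2)\big]-2\sum_i\E[w_i\langle p_i,\Delta p_i\rangle].
\]
Summation by parts bounds the first sum by $C\kappa$, because $w_i$ is nondecreasing and $p$ is bounded. Hence $Q\le C\kappa$. With \eqref{sigma} and $Z=p\sigma$ this gives
\begin{equation}\label{QV}
\sum_i\|Z_{u_{i+1}}-Z_{u_i}\|^2\le C\kappa .
\end{equation}

\emph{Step 3: the local remainders.} For $s\in[u_i,u_{i+1}]$ we may take
\[
D_sR_i=\E_{u_{i+1}}D_sM-Z_{u_i}=\E_{u_{i+1}}[D_sM-D_{u_{i+1}}M]+Z_{u_{i+1}}-Z_{u_i}.
\]
By \eqref{varDM} and scaling, $[R_i]^2\le C\delta(\varpi(I_i)+\|Z_{u_{i+1}}-Z_{u_i}\|^2)$. Sum over $i$ and use \eqref{QV}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Z} for $(\mathsf{NM})$]
We may assume that the data are regular. Each $R_i$ is centred, and so is its projection on $\cP_m$. By \eqref{centred} and It\^o's isometry,
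\begin{equation}\label{reduce}
\|Z-\Pi Z\|_\HH^2\le\sum_i\dist(R_i,\cP_m)^2 .
\end{equation}
Apply Lemma \ref{lem:log} and Proposition \ref{prop:reg}.
\end{proof}

Taking $m=1$, and passing to the limit in the first bound of Proposition \ref{prop:reg}, we obtain for the original data
\begin{equation}\label{YZ}
\dist(Z,\cV_1)^2\le C\kappa\delta,\qquad\E\sup_{s\le r\le t}|Y_r-Y_s|^2\le C\kappa(t-s).
\end{equation}

\subsection{From the integrand to the network}\label{sec:net}
The Euler scheme satisfies
\begin{equation}\label{euler}
\max_j\|X_{t_j}-X^n_{t_j}\|^2\le C\kappa h\ \text{ for }(\mathsf M),\qquad\E\|X-X^n\|_T^2\le C\kappa h\log(2n)\ \text{ for }(\mathsf{NM}).
\end{equation}
The first bound is classical. For the second, the moment bound for the modulus of continuity of an It\^o process \cite{FN}, applied to $X/\sqrt\kappa$, gives $\E\|X-\mathsf L_nX\|_T^2\le C\kappa h\log(2n)$. Then use $\|X-X^n\|_{t_j}\le\|X-\mathsf L_nX\|_T+\max_{l\le j}|X_{t_l}-X^n_{t_l}|$ and Gronwall's lemma on the grid.

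Put $U=Y-Y^\theta$ and $V=Z-Z^\theta$. By \eqref{YZ} and \eqref{euler},
\begin{equation}\label{diff}
dU_s=-\beta_sds+V_sdW_s,\qquad|\beta_s|\le L(|U_{\underline s}|+|V_s|)+r_s,\qquad\|r\|_\HH^2\le C\mathsf e ,
\end{equation}
and $\|g(X)-g(X^n)\|^2\le C\mathsf e$.

\begin{proof}[Proof of Proposition \ref{prop:loss}]
The first inequality follows from the last bound. For the second, \eqref{diff} and the a priori estimate for BSDEs give
\[
\cE(\theta)\le C\Big(\|U_T\|^2+\mathsf e+\E\int_0^T|U_s-U_{\underline s}|^2ds\Big)\le C\big(\cL(\theta)+\mathsf e+\tau\cE(\theta)\big).
\]
The error is finite because ReLU networks grow at most linearly. For small $\tau$ the last term can be absorbed. The statement on near-minimizers follows by combining the two inequalities.
\end{proof}

\begin{lem}\label{lem:net}
Let $\tilde Z\in\cV_m$ satisfy $\|Z-\tilde Z\|_\HH^2\le C\kappa\delta$, and suppose that each of its coefficients $\ell_i$ is a Borel function of $\mathsf s_0,\dots,\mathsf s_{i-1}$. Then there is $\theta$ with
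\[
\cE(\theta)\le C\big(\|Z-\tilde Z\|_\HH^2+\mathsf e\big)+C_m\kappa\tau .
\]
\end{lem}
\begin{proof}
An affine map $\mathcal N_1$, which is a ReLU network, realizes $\mathsf h_i=(i,\mathsf s_{i-1},\dots,\mathsf s_0,0,\dots,0)$. The laws of these vectors have disjoint supports, so $\ell_i$ is a single Borel function of $\mathsf h_i$ for all $i$. ReLU networks are dense in $L^2$ of any finite measure with finite second moment: apply \cite[Theorem 1]{Hor} to a bounded difference of two ReLUs. We use this for the sum of the laws of the $\mathsf h_i$. It gives $\mathcal N_2$ such that $Z^*_t=\sum_i\one_{I_i}(t)\langle\ell_i^\theta,\Sg_{u_i,t}\rangle$ satisfies $\|Z^*-\tilde Z\|_\HH^2\le\kappa\tau$.

Next we replace $\Sg_{u_i,t}$ by $\Sg^n_{u_i,\underline t}$. Rescale a segment to $[0,1]$, so that the two steps become $h/\delta\le\tau/\delta$. For each fixed word, linear interpolation changes the signature in mean square by at most a constant times the step; see \cite[Proposition 5.14]{ABPR}. The same is true of freezing the time variable. So, for deterministic $\ell$,
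\[
\E\int_0^1|\langle\ell,\Sg_{0,t}-\Sg^n_{0,\underline t}\rangle|^2dt\le C_m\frac\tau\delta\sum_{w\ne\emptyset}|\ell^w|^2\le C_m\frac\tau\delta\min_c\E\int_0^1|\langle\ell,\Sg_{0,t}\rangle-c|^2dt .
\]
The last step uses the linear independence noted after \eqref{kernel}. Scale back, condition on $\cF_{u_i}$ and sum over $i$. By \eqref{YZ},
\[
\|Z^*-Z^\theta\|_\HH^2\le C_m\frac\tau\delta\dist(Z^*,\cV_1)^2\le C_m\kappa\tau .
\]
Finally take $y_0=Y_0$. Doob's inequality and Gronwall's lemma applied to \eqref{diff} give $\cE(\theta)\le C(\|Z-Z^\theta\|_\HH^2+\mathsf e)$.
\end{proof}

\subsection{Markovian case}\label{sec:M}

\begin{proof}[Proof of Lemma \ref{lem:Z} for $(\mathsf M)$]
For $m\le3$ the bound for $(\mathsf{NM})$ suffices. For $m\ge4$ choose a power of two $q$ with $m/4<q\le m/2$, and assume that the data are regular. By \eqref{reduce}, Lemma \ref{lem:jackson} and Proposition \ref{prop:reg}, it is enough to show that
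\begin{equation}\label{goal}
\bE\|R_i-R_i'\|^2\le\frac Cq\big(\kappa\delta^2+[R_i]^2\big).
\end{equation}

\emph{Step 1: decomposition of $R_i$.} Let $(\sx_t,\sy_t,\sz_t)=(X,Y,Z)_{u_i+\delta t}$, and write $b_t,\sigma_t,f_t$ for the coefficient functions at time $u_i+\delta t$. On $[0,1]$,
\begin{equation}\label{local}
d\sx=\delta b_t(\sx)dt+\sqrt\delta\sigma_t(\sx)dB,\qquad d\sy=-\delta f_t(\sx,\sy,\sz)dt+\sqrt\delta\,\sz\,dB,\qquad\sy_1=\psi(\sx_1).
\end{equation}
Here $\psi$ is the deterministic value function at time $u_{i+1}$, which is $C$-Lipschitz by stability. Define $\eta=(\eta_1,\eta_2)$ by
\[
\eta_1=\sx_1-\sx_0-\sqrt\delta\sigma_0(\sx_0)B_1,\qquad\eta_2=\delta\int_0^1f_t(\sx_t,\sy_t,\sz_t)dt .
\]
Then
\begin{equation}\label{structure}
R_i=\psi\big(\sx_0+\sqrt\delta\sigma_0(\sx_0)B_1+\eta_1\big)-\sy_0+\eta_2-\sqrt\delta Z_{u_i}B_1 .
\end{equation}
For $s\in I_i$, the derivatives of $\eta_1$ and $\eta_2$ with respect to $W$ are
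\[
D_sX_{u_{i+1}}-\sigma(u_i,X_{u_i})\qquad\text{and}\qquad\int_s^{u_{i+1}}(f_xD_sX_t+f_yD_sY_t+f_zD_sZ_t)dt .
\]
Both have mean square at most $C\kappa\delta$. Hence, with $D^B$ the derivative with respect to $B$,
\begin{equation}\label{eta}
\|\eta\|^2+\sup_t\|D^B_t\eta\|^2\le C\kappa\delta^2 .
\end{equation}

\emph{Step 2: size of the change of time.} Let $\mathcal A$ be the event that $1/2\le q\Delta_j\le2$ for all $j$, and put
\[
\epsilon=\sup_t|\vartheta(t)-t|+\int_0^1(a_t-1)^2dt .
\]
Each $\Delta_j$ has the law of the $q$th smallest sample point. The binomial Chernoff bound therefore shows that $\mathcal A^c$ has probability at most $Cqe^{-cq}\le C/q$. The Dvoretzky--Kiefer--Wolfowitz inequality for $q^2-1$ points gives $\bE\max_j|\xi_j-j/q|\le C/q$. On $\mathcal A$ we have $\int(a_t-1)^2dt\le2q\sum_j(\Delta_j-1/q)^2$. With \eqref{cov} this yields $\bE[\epsilon\one_{\mathcal A}]\le C/q$.

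\emph{Step 3: stability.} Fix sample points in $\mathcal A$. Let $(\sx',\sy',\sz')$ solve \eqref{local} with $B'$ in place of $B$ and the same $\sx_0$. Put
\[
(\tilde\sx_t,\tilde\sy_t,\tilde\sz_t)=\big(\sx'_{\vartheta(t)},\ \sy'_{\vartheta(t)},\ \sqrt{a_t}\,\sz'_{\vartheta(t)}\big).
\]
This triple solves \eqref{local} driven by $B$, with the same $\sx_0$ and $\psi$, and with coefficients
\[
a_tb_{\vartheta(t)}(x),\qquad\sqrt{a_t}\,\sigma_{\vartheta(t)}(x),\qquad a_tf_{\vartheta(t)}(x,y,z/\sqrt{a_t}).
\]
These are $2L$-Lipschitz in space. Along $(\sx,\sy,\sz)$ they differ from the original coefficients by at most $C\kappa\epsilon$ in squared $L^2([0,1]\times\Omega)$ norm, because $\sx_t,\sy_t,\sz_t$ have mean square at most $C\kappa$ for every $t$. The stability estimates give
\begin{equation}\label{stab}
\E\sup_t|\tilde\sx_t-\sx_t|^2+\E\sup_t|\tilde\sy_t-\sy_t|^2+\delta\,\E\int_0^1|\tilde\sz_t-\sz_t|^2dt\le C\kappa\delta\epsilon .
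\end{equation}
It follows that $\eta_2'-\eta_2$ and the drift part of $\eta_1'-\eta_1$ have mean square at most $C\kappa\delta^2\epsilon$. The martingale part of $\eta_1'-\eta_1$ is
\[
\sqrt\delta\int_0^1\Big[\sqrt{a_t}\big(\sigma_{\vartheta(t)}(\tilde\sx_t)-\sigma_t(\sx_t)\big)+(\sqrt{a_t}-1)\big(\sigma_t(\sx_t)-\sigma_0(\sx_0)\big)\Big]dB_t .
\]
The first difference of volatilities has mean square at most $C\kappa\delta\epsilon$, by \eqref{stab} and the H\"older condition in time. The second has mean square at most $C\kappa\delta$. Thus $\|\eta'-\eta\|^2\le C\kappa\delta^2\epsilon$ on $\mathcal A$. Outside $\mathcal A$ we use $\|\eta'-\eta\|\le2\|\eta\|$. Step 2 and \eqref{eta} now give
\begin{equation}\label{etaprime}
\bE\|\eta-\eta'\|^2\le C\kappa\delta^2/q .
\end{equation}

\emph{Step 4: restoring the endpoint.} Since $B''_1=B_1$, \eqref{structure} implies $|R_i-R_i''|\le C|\eta-\eta''|$. Therefore
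\[
\|R_i-R_i'\|\le C\|\eta-\eta'\|+C\|\eta'-\eta''\|+\|R_i''-R_i'\| .
\]
Use \eqref{etaprime} for the first term, and Lemma \ref{lem:rot} with \eqref{eta} for the other two. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:M}]
Let $(Y^n,Z^n)$ solve the continuous-time BSDE with terminal value $g(X^n)$ and driver $f(t_j,X^n,y,z)$ on $[t_j,t_{j+1})$. By \eqref{euler} and stability, $\|Z-Z^n\|_\HH^2\le C\kappa h$. Put $\tilde Z=\Pi Z^n$. Then
\[
\|Z-\tilde Z\|_\HH^2\le2\|Z-\Pi Z\|_\HH^2+C\kappa h\le C\kappa\delta .
\]
The coefficient $\ell_i$ of $\tilde Z$ is a deterministic linear function of the variables $\E_{u_i}\int_{I_i}Z^n_t\Sg^w_{u_i,t}dt$. By uniqueness, the restriction of $Z^n$ to $[u_i,T]$ is a measurable function of $X^n_{u_i}$ and the increments of $W$ after $u_i$. So $\ell_i$ is a Borel function of $X^n_{u_i}$, which is $x$ plus the sum of the first-order spatial coordinates of $\mathsf s_0,\dots,\mathsf s_{i-1}$. Lemma \ref{lem:net} gives $\theta$ with
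\[
\cE(\theta)\le C\|Z-\Pi Z\|^2_\HH+C_m\kappa\tau .
\]
Part (i) follows from Lemma \ref{lem:Z}.

For (ii), apply It\^o's formula $m$ times to $v(t,X_t)$, starting from $u_i$. The terms indexed by words of length less than $m$ define an element of $\cV_m$. The remainder is a finite sum of $m$-fold iterated integrals whose integrands are bounded in $L^2$, so its mean square is at most $K\delta^m$. Hence $\|Z-\Pi Z\|_\HH^2\le KT\delta^m$. Part (iii) was proved in Section 3.
\end{proof}

\subsection{Non-Markovian case}\label{sec:NM}
The coefficients of $\Pi Z$ now depend on the whole past, while the network sees only truncated signatures. We bound the resulting loss with the Poincar\'e inequality, for all coefficients at once.

\begin{proof}[Proof of Theorem \ref{thm:NM}]
Let $\cV_m^W\subset\cV_m$ consist of the processes whose coefficients $\ell_i$ are functions of the inputs $\mathsf s_0,\dots,\mathsf s_{i-1}$ of type $(W,m)$. By Lemma \ref{lem:net}, the first assertion follows from
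\begin{equation}\label{VW}
\dist(Z,\cV_m^W)^2\le C\kappa\delta\log(2m)/m .
\end{equation}
This closed subspace does not depend on the data, so we may assume that they are regular.

Let $\bar P$ denote averaging over the fine cells. Let $E\subset L^2[0,T]$ be the image under $\bar P$ of the functions that are polynomials of degree less than $m$ on each segment. For $j<m$, the input $\mathsf s_i$ contains
\[
\int_{I_i}\frac{(t-u_i)^j}{j!}dW^n_t=\int_{I_i}\bar P\Big[\frac{(\cdot-u_i)^j}{j!}\Big](t)\,dW_t .
\]
Hence $\mathcal G_i=\sigma(\int_0^{u_i}\phi\,dW:\phi\in E)$ is contained in $\sigma(\mathsf s_0,\dots,\mathsf s_{i-1})$. Let $P^{\rm pol}$ be the projection onto the piecewise polynomials above. Comparing $DM$ with $\bar PP^{\rm pol}DM$, and using \eqref{onedim} on each segment together with Proposition \ref{prop:reg}, we get
\begin{equation}\label{PE}
\|(I-P_E)DM\|_\HH^2\le2\|(I-\bar P)DM\|_\HH^2+2\|(I-P^{\rm pol})DM\|_\HH^2\le C\kappa\Big(h+\frac\delta m\Big).
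\end{equation}

Let $(\phi_{i\beta})_\beta$ be an orthonormal basis of the span of the variables $\int_{I_i}\Sg^w_{u_i,t}dW^a_t$ with $|w|<m$ and $1\le a\le d$. These variables are centred and independent of $\cF_{u_i}$, so the spaces $L^2(\cF_{u_i})\phi_{i\beta}$ are mutually orthogonal. Thus
\[
\int_0^T\Pi Z\,dW=\sum_{i,\beta}c_{i\beta}\phi_{i\beta},\qquad c_{i\beta}=\E_{u_i}[M\phi_{i\beta}].
\]
Replacing $c_{i\beta}$ by $\E[c_{i\beta}|\mathcal G_i]$ defines an integrand $\tilde Z\in\cV^W_m$. We have $D_sc_{i\beta}=\one_{\{s<u_i\}}\E_{u_i}[\phi_{i\beta}D_sM]$, and $P_E$ commutes with multiplication by $\one_{[0,u_i)}$. By \eqref{poincare} and then Bessel's inequality,
\[
\|\Pi Z-\tilde Z\|_\HH^2\le\sum_{i,\beta}\int_0^{u_i}\big\|\E_{u_i}\big[\phi_{i\beta}\,((I-P_E)DM)_s\big]\big\|^2ds\le\|(I-P_E)DM\|_\HH^2 .
\]
Together with \eqref{PE} and Lemma \ref{lem:Z}, this gives
\[
\dist(Z,\cV_m^W)^2\le C\kappa\big(\delta\log(2m)/m+h\big).
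\]
For $m\le k$ we have $h\le\delta/m$, and this is \eqref{VW}. For $m>k$ we apply Lemma \ref{lem:net} with the last display directly. Its right side is at most $C\kappa\delta$, and the additional term $C\kappa h$ is contained in $C\mathsf e$. The first assertion is proved for all $m$.

Now let $m=1$ and use inputs of type $(X,k)$. They contain the moments $\int_{I_i}(t-u_i)^jdX^n_t$ for $j<k$. These determine the $k$ increments of $X^n$ on $I_i$, because a nonzero step function on $k$ cells has at most $k-1$ sign changes and so cannot be orthogonal to all polynomials of degree less than $k$. Define $Z^n$ as in the proof of Theorem \ref{thm:M}. By \eqref{euler}, $\|Z-Z^n\|_\HH^2\le C\kappa h\log(2n)$. The $i$th coefficient of $\Pi Z^n$ is a function of the path of $X^n$ up to $u_i$, hence of the inputs. For $m=1$ we have $Z^*=Z^\theta$ in the proof of Lemma \ref{lem:net}, so its hypothesis on $\|Z-\tilde Z\|_\HH$ is not needed. The lemma with $\tilde Z=\Pi Z^n$, together with \eqref{YZ}, gives $\cE(\theta)\le C\kappa(\delta+h\log(2n))$. The last assertion of the theorem was proved in Section \ref{ex:path}.
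\end{proof}

\section{Conclusion}
With a signature output layer of order $m$, the mean square rate $\delta$ of the deep signature FBSDE algorithm becomes $\delta^m$ for smooth Markovian equations and $\delta/m$ for Lipschitz ones, and neither rate can be improved over its class. Fully path-dependent Lipschitz equations cost at most an additional factor $\log(2m)$, whose necessity remains open. The estimates concern approximation and the population loss. They do not bound the size of the network, the sampling error or the cost of training.

\end{document}
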